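\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}

\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{A Sperner Theorem for Rulebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A rulebook ranks the objectives of a planner by a preorder, and an exact
search under a rulebook keeps a set of cost vectors none of which dominates
another. We ask how large such a set can be when each rule takes finitely many
values. For pass/fail rules without priorities, the answer is Sperner's
theorem. We show that in general it is governed by the priority chains of the
rulebook. For every rulebook, the largest possible fraction of mutually
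non-dominated vectors lies between $1/H$ and $1/\sqrt H$, where $H$ is a
weighted number of priority chains, and is their plain number for pass/fail
rules. When all rules take $C$ values, we prove more. Let $Z$ count the chains
of $k$ rules with weight $C^{2k}$. For a rulebook of height $h$ with $M$
priority classes, the fraction is at most $16^h/\sqrt Z$ and at least
$9^{-h}(\ln(M+1))^{-(h-1)/2}/\sqrt Z$. For every fixed $C$ and $h$, each of
these two bounds is attained up to a constant factor by arbitrarily large
rulebooks, so the power of the logarithm is best possible.
\end{abstract}

\section{Introduction}

A planner with several objectives usually has no single best plan. Exact
multi-objective search therefore stores, at every state, cost vectors that do
not dominate one another, and it returns such a set at the goal. The size of
these sets drives the running time and the memory of the search. It is also the
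reason for studying approximate solution sets~\cite{PY00}.

Under Pareto dominance, the worst case is classical. With $N$ pass/fail
objectives, Sperner's theorem~\cite{Sperner28} says that the largest set has
$\binom{N}{\lfloor N/2\rfloor}=\Theta(2^N/\sqrt N)$ vectors. With $C$ values
per objective it has $\Theta(C^{N-1}/\sqrt N)$
vectors~\cite{Anderson87,BTK51}. Under a lexicographic order it has one.

Rulebooks~\cite{Censi19} cover the range between these two cases by ordering
the objectives partially. Muhammetkulyyev, Salzman and
Wongpiromsarn~\cite{MSW26} recently gave a best-first search for rulebooks,
\textsf{RA*pex}. They motivate approximation by the possible size of the
rulebook-optimal set, and they use the priorities to speed up dominance checks.
This suggests a question that they do not address: by how much does a given
priority structure reduce the number of vectors that can be optimal together?

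The dominance order of a rulebook is Birkhoff's ordinal
power~\cite{Birkhoff42}. It also appears in preference
aggregation~\cite{ARS02} and in prioritized skyline queries, for which
output-sensitive algorithms are known~\cite{MMCC15}. We know of no estimate of
its largest antichain that reflects a general priority structure. The closest
results are those on direct products of partial orders, including the
asymptotic formula for powers of a fixed order (see~\cite{Engel97}). A
rulebook need not decompose into direct or lexicographic products, because the
sets of rules that lie below two incomparable rules can overlap arbitrarily.

We answer the question in terms of \emph{priority chains}, that is, sets of
rules that are strictly ordered by priority. There are three results. First,
for every rulebook the largest possible fraction of mutually non-dominated
vectors is between $1/H$ and $1/\sqrt H$, where $H$ is a weighted number of
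priority chains (Theorem~\ref{thm:general}). For $N$ pass/fail rules, $H$ is
the number of chains, the empty one included. The upper bound is then
$2^N/\sqrt H$ vectors, which has Sperner's order of magnitude when there are no
priorities. Second, when all rules take the same number of values, we determine
the maximum up to a factor $2^{O(h)}(\ln(M+1))^{(h-1)/2}$, where $h$ is the
size of a longest chain and $M$ is the number of priority classes
(Theorem~\ref{thm:main}). For bounded $M$ this factor is a constant, however
many rules and values there are. Third, for every fixed height and number of
values, both ends of this estimate occur (Theorem~\ref{thm:sharp}).

\section{Preliminaries}

This section recalls rulebooks and the probabilistic estimates that we use.
Vectors are written in boldface. The \emph{density} $\mu(X)$ of a subset $X$ of
a finite space is its probability under the uniform distribution, and $\E$ is
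the corresponding expectation.

\subsection{Rulebooks}

We follow~\cite{Censi19,MSW26}. A \emph{rulebook} $\R$ consists of rules
$r_1,\dots,r_N$ and a preorder on them. We write $r_i>r_j$ if $r_i$ has
strictly higher priority than $r_j$, and we often identify a rule with its
index. Each rule assigns a non-negative cost to the edges of a graph, and costs
add along paths.

\begin{definition}
A vector $\uu$ \emph{weakly rule-dominates} $\vv$, written $\uu\lesssim\vv$,
if for every $j$ with $u_j>v_j$ there is a rule $r_i>r_j$ with $u_i<v_i$. We
write $\uu<\vv$ if moreover $\uu\ne\vv$.
\end{definition}

The relation $\lesssim$ is transitive~\cite{Censi19}. Equivalently,
$\uu\lesssim\vv$ holds if and only if $u_i<v_i$ for every $i$ that is maximal
in priority within $\{j:u_j\neq v_j\}$. Hence $\lesssim$ is a partial order on
vectors. A start-to-goal path is \emph{rulebook-optimal} if its cost vector is
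minimal among those of all start-to-goal paths.

Let $D_i=\{j:r_j<r_i\}$, and let $D(X)=\bigcup_{i\in X}D_i$ for a set $X$ of
rules. Every set of rules is itself a rulebook, with the inherited priorities.
Two facts follow directly from the definition.
\begin{itemize}
\item[(F1)] If $\uu$ and $\vv$ agree outside a set $Q$ of rules, they compare
as their restrictions to $Q$ do.
\item[(F2)] If $\uu$ and $\vv$ agree outside $\{i\}\cup D_i$ and $u_i<v_i$,
then $\uu<\vv$.
\end{itemize}

\subsection{Probabilistic Estimates}

Let the $u_j$ be independent and uniform on $\{0,\dots,C-1\}$, and put
$\xi_j=u_j-(C-1)/2$. For a non-empty set $J$, positive weights $w_j$ and $t>0$,
Hoeffding's inequality~\cite{Hoeffding63} gives
\begin{equation}\label{eq:hoeffding}
\Pr\Big[\Big|\sum_{j\in J}w_j\xi_j\Big|>t\Big]\le
2\exp\Big(-\frac{2t^2}{C^2\sum_{j\in J}w_j^2}\Big).
\end{equation}
By Chernoff's bound, a binomial variable of mean $a$ lies in $[a/2,2a]$ with
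probability at least $1-2e^{-a/8}$. Finally, let $\pi_m(k)=2^{-m}\binom mk$.
Then $\pi_m(k)\le m^{-1/2}$, and the de Moivre--Laplace
theorem~\cite[Ch.~VII]{Feller68} gives
\begin{equation}\label{eq:local}
\pi_m(k)=\Omega(m^{-5/8})\qquad\text{whenever }
|k-m/2|\le\tfrac14\sqrt{m\ln m}.
\end{equation}

\section{Problem Formulation}

Let $N\geq1$, and let rule $r_i$ take values in $\{0,\dots,C_i-1\}$, where
$C_i\ge2$. Let $V$ be the set of all $\prod_iC_i$ cost vectors. An
\emph{antichain} is a set of pairwise incomparable vectors. A \emph{ladder} is
a set of pairwise comparable vectors. We reserve the word ``chain'' for rules.

\begin{definition}
$W(\R)$ is the largest size of an antichain in $V$, and
$\delta(\R)=W(\R)/|V|$. An empty set of rules has a single cost vector, so
$\delta(\emptyset)=1$.
\end{definition}

The cost vectors of the rulebook-optimal paths form an antichain. Conversely,
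every non-empty antichain arises in this way from a graph of parallel two-edge
paths. Thus $W(\R)$ is exactly the worst-case number of distinct optimal cost
vectors, over all graphs whose start-to-goal paths have costs in $V$.

\begin{definition}
A \emph{priority chain} is a possibly empty set of rules
$r_{i_1}>\dots>r_{i_k}$. The \emph{chain polynomial} of a set $Q$ of rules is
\[
Z_Q(\bm\lambda)=\sum_{\text{priority chains }\gamma\subseteq Q}\
\prod_{i\in\gamma}\lambda_i .
\]
We omit $Q$ when it contains all rules, and a scalar argument means that all
$\lambda_i$ are equal. We put $H=Z(C_1-1,\dots,C_N-1)$. The \emph{height} $h$
is the largest size of a priority chain, and $M$ is the number of equivalence
classes of the preorder, which we call \emph{priority classes}.
\end{definition}

Suppose that $Q$ is downward closed, meaning that $D(Q)\subseteq Q$. Every
$D_i$ has this property. Sorting the chains by their highest rule gives
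\begin{equation}\label{eq:rec}
Z_Q(\bm\lambda)=1+\sum_{i\in Q}\lambda_i\,Z_{D_i}(\bm\lambda).
\end{equation}

\begin{example}
Without priorities, $Z(\lambda)=1+N\lambda$. For a strict total order,
$Z(\lambda)=(1+\lambda)^N$. For the running example of~\cite{MSW26}, in which
$r_1>r_2$ and $r_1>r_3$, we have $Z(\lambda)=(1+\lambda)(1+2\lambda)$. If these
three rules take $C$ values each, an antichain has constant $u_1$ and distinct
values of $u_2$. Taking $u_2+u_3=C-1$ shows that $W=C$. This is within a
constant factor of $C^3/\sqrt{Z(C^2)}$.
\end{example}

\begin{problem}\label{prob}
Given a rulebook $\R$ and the ranges of its rules, estimate $\delta(\R)$.
\end{problem}

\section{Antichains from Scores}

This section gives lower bounds for Problem~\ref{prob}. If a score increases
strictly along $<$, each of its level sets is an antichain, and a concentrated
score has a large level set. This principle is standard in Sperner
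theory~\cite{Anderson87,Engel97}. We first give a baseline score that is
increasing on all of $V$. We then reduce its weights by discarding a small set
of vectors.

\subsection{Baseline Score}

\begin{lemma}\label{lem:baseline}
The largest ladder in $V$ has exactly $H$ vectors, and $\delta(\R)\ge1/H$.
\end{lemma}
\begin{proof}
Let $\lambda_i=C_i-1$, $w_i=Z_{D_i}(\bm\lambda)$ and $F(\uu)=\sum_iw_iu_i$.
By~\eqref{eq:rec}, $w_i=1+\sum_{j\in D_i}\lambda_jw_j$, and $F$ takes values in
$\{0,\dots,H-1\}$. Let $\uu<\vv$, and let $A$ be the set of maximal rules among
those on which they differ. Then $u_i<v_i$ on $A$, and the two vectors agree
outside the disjoint union of $A$ and $D(A)$. Therefore
\[
F(\vv)-F(\uu)\ge\sum_{i\in A}w_i-\sum_{j\in D(A)}\lambda_jw_j\ge|A|>0 .
\]
So the level sets of $F$ partition $V$ into at most $H$ antichains. It follows
that $\delta(\R)\ge1/H$ and that no ladder has more than $H$ vectors.

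We build a ladder of size $H$ by induction on the number of rules, the case of
no rules being trivial. Let $i$ be a maximal rule and let $Q$ consist of the
others. Start with a ladder of size $Z_Q(\bm\lambda)$ on which $u_i=0$, and let
$\vv$ be its last vector. For $t=1,\dots,C_i-1$ in turn, append the vectors
that have $u_i=t$, agree with $\vv$ outside $\{i\}\cup D_i$, and run through a
ladder of size $Z_{D_i}(\bm\lambda)$ on $D_i$. By (F1) and (F2) the result is a
ladder. Its size is $Z_Q(\bm\lambda)+\lambda_iZ_{D_i}(\bm\lambda)=H$. \qed
\end{proof}

\subsection{Weight Reduction}

The baseline weight of a rule exceeds the whole range of the score below it.
For most vectors, it is enough to exceed the usual fluctuation of that score.
In this subsection all $C_i$ equal $C$. Put $L=\ln(M+1)$, and define, from the
lowest rules upward,
\[
\sigma_i=C\Big(\sum_{j\in D_i}w_j^2\Big)^{1/2},\qquad
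w_i=\big\lfloor8\sqrt L\,\sigma_i\big\rfloor+1 .
\]
Again let $F(\uu)=\sum_iw_iu_i$. Two comparable vectors may differ below many
rules at once, so we must control every union of the sets $D_i$. We do this by
dyadic chaining (see~\cite{Talagrand14}).

\begin{definition}
A vector $\uu$ is \emph{typical} if, for every integer $p\ge0$ and all sets
$X\neq\emptyset$ and $Y$ of at most $2^p$ rules each,
\begin{equation}\label{eq:typical}
\Big|\sum_{j\in D(X)\setminus D(Y)}w_j\xi_j\Big|\le
2^{p+1}\sqrt L\,\max_{i\in X}\sigma_i ,
\qquad\text{where }\xi_j=u_j-\tfrac{C-1}{2}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:typical}
The typical vectors have density at least $15/16$. If $\uu<\vv$ are both
typical, then $F(\uu)<F(\vv)$.
\end{lemma}
\begin{proof}
We have $C^2\sum_{j\in D(X)}w_j^2\le2^p\max_{i\in X}\sigma_i^2$.
Condition~\eqref{eq:typical} is trivial for an empty sum. Otherwise,
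by~\eqref{eq:hoeffding}, it fails with probability at most
$2(M+1)^{-8\cdot2^p}$. Rules in the same priority class have the same $D_i$ and
$\sigma_i$, so for each $p$ there are at most $(M+1)^{2\cdot2^p}$ different
conditions. The total failure probability is at most
$\sum_{p\geq 0}2(M+1)^{-6\cdot2^p}\le2/63$.

Now let $\uu<\vv$ be typical. List the maximal rules among those on which they
differ as $A=\{i_1,\dots,i_a\}$, with $\sigma_{i_1}\ge\dots\ge\sigma_{i_a}$.
For $2^p\le a$, put $X_p=\{i_k:2^p\le k<2^{p+1}\}$ and $Y_p=\{i_k:k<2^p\}$. The
sets $D(X_p)\setminus D(Y_p)$ partition $D(A)$. Hence both vectors satisfy
\[
\Big|\sum_{j\in D(A)}w_j\xi_j\Big|\le2\sqrt L\sum_p2^p\sigma_{i_{2^p}}
\le4\sqrt L\sum_{i\in A}\sigma_i .
\]
The last step uses
$2^p\sigma_{i_{2^p}}\le2\sum_{2^{p-1}<k\le2^p}\sigma_{i_k}$. Consequently
$F(\vv)-F(\uu)\ge\sum_{i\in A}(w_i-8\sqrt L\,\sigma_i)>0$. \qed
\end{proof}

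\begin{lemma}\label{lem:lower}
If all $C_i$ equal $C$, then $\delta(\R)\ge2\sqrt L\big/\sqrt{Z(81C^2L)}$.
\end{lemma}
\begin{proof}
Put $\Lambda=81C^2L$. If $D_i=\emptyset$, then $w_i=1$. Otherwise
$\sqrt L\,\sigma_i\ge2\sqrt{\ln2}>1$, so $w_i\le9\sqrt L\,\sigma_i$. In both
cases $w_i^2\le1+\Lambda\sum_{j\in D_i}w_j^2$. By~\eqref{eq:rec} and induction,
$w_i^2\le Z_{D_i}(\Lambda)$. Applying~\eqref{eq:rec} once more gives
\[
\sigma^2:=C^2\sum_iw_i^2\le\frac{Z(\Lambda)}{81L}.
\]
By Lemma~\ref{lem:typical} and~\eqref{eq:hoeffding}, the typical vectors with
$|F-\E F|\le\sigma$ have density at least $15/16-2e^{-2}>5/8$. Since
$\sigma\ge2$, the score takes at most $2\sigma+1\le5\sigma/2$ values on them.
Some value is therefore taken on a set of typical vectors of density at least
$1/(4\sigma)$. This set is an antichain by Lemma~\ref{lem:typical}. \qed
\end{proof}

\section{Theoretical Analysis}

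This section proves the upper bounds. Our starting point is a familiar argument
on the Boolean cube. An antichain generates a monotone function that correlates
with the coordinates, and Bessel's inequality limits these correlations
(see~\cite[Ch.~2]{ODonnell14}). A rulebook has only $N$ coordinates, but it may
have exponentially many chains. The new step is to replace each coordinate by a
non-linear test function whose norm accounts for all chains that start at that
rule.

Add an auxiliary rule $r_0$, with values $0$ and $1$, below all other rules.
Write $V^+=V\times\{0,1\}$ and $D_i^+=D_i\cup\{0\}$. Call
$f:V^+\to\{0,1\}$ \emph{monotone} if $\zz\lesssim\zz'$ implies
$f(\zz)\le f(\zz')$. With $\lambda_i=C_i-1$, put
\[
\zeta_0=1,\qquad \zeta_i=\lambda_iZ_{D_i}(\bm\lambda)\quad(1\le i\le N).
\]
By~\eqref{eq:rec}, $\sum_{j\in D_i^+}\zeta_j=Z_{D_i}(\bm\lambda)$ and
$\sum_{i=0}^N\zeta_i=H$.

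We define the test functions on $V^+$ from the lowest rules upward. Let
$\varphi_0(\zz)=2z_0-1$, and for $i\geq1$ let
\begin{gather*}
\psi_i=\frac{\sum_{j\in D_i^+}\zeta_j\varphi_j}{Z_{D_i}(\bm\lambda)},\qquad
\eta_i=\ind[z_i=C_i-1]\,\psi_i^+-\ind[z_i=0]\,\psi_i^-,\\
\varphi_i=\frac{C_i\eta_i-\psi_i}{C_i-1}.
\end{gather*}
Here $\psi^{\pm}=\max\{\pm\psi,0\}$. By induction, $\psi_i$ depends only on the
coordinates in $D_i^+$, and $\varphi_i$ only on those in $\{i\}\cup D_i^+$.

The first lemma shows that overlaps between the sets $D_i$ do no harm.

\begin{lemma}\label{lem:orth}
The functions $\varphi_0,\dots,\varphi_N$ have mean zero, are pairwise
orthogonal, and satisfy $\E\varphi_i^2=1/\zeta_i$.
\end{lemma}
\begin{proof}
The average of $\eta_i$ over $z_i$, with the other coordinates fixed, is
$\psi_i/C_i$. So $\varphi_i$ averages to zero over $z_i$, and the same is true
for $i=0$. Given two distinct indices, name them $i$ and $j$ so that $r_i$ is
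not strictly below $r_j$. Then $\varphi_j$ does not depend on $z_i$, and
averaging over $z_i$ first gives $\E[\varphi_i\varphi_j]=0$.

Clearly $\E\varphi_0^2=1$. For $i\ge1$, orthogonality and induction give
$\E\psi_i^2=1/Z_{D_i}(\bm\lambda)$. Moreover
$\E\eta_i^2=\E[\eta_i\psi_i]=\E\psi_i^2/C_i$. Hence
\[
\E\varphi_i^2=\frac{(C_i-2+1)\,\E\psi_i^2}{(C_i-1)^2}
=\frac{\E\psi_i^2}{\lambda_i}=\frac1{\zeta_i}.
\]
This completes the induction. \qed
\end{proof}

Although the norms decrease as we move up the rulebook, the correlation with a
monotone function never drops below its initial value. This is where the
priorities are used.

\begin{lemma}\label{lem:corr}
If $f:V^+\to\{0,1\}$ is monotone, then $\E[f\varphi_i]\ge\E[f\varphi_0]$ for
all $i$.
\end{lemma}
\begin{proof}
Let $i\geq 1$, and fix the coordinates outside $\{i\}\cup D_i^+$. For
$0\le s<C_i$, let $f_s$ be the function of the coordinates in $D_i^+$ obtained
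by setting $z_i=s$. By (F2) there is an index $t$ such that $f_s\equiv0$ for
$s<t$ and $f_s\equiv1$ for $s>t$. Take expectations over the coordinates in
$D_i^+$. Since $\psi_i$ has mean zero and $f_0\le f_t\le f_{C_i-1}$,
\[
\sum_s\E[f_s\psi_i]=\E[f_t\psi_i^+]-\E[f_t\psi_i^-]
\le\E[f_{C_i-1}\psi_i^+]-\E[f_0\psi_i^-].
\]
Divide by $C_i$ and average over the fixed coordinates. This gives
$\E[f\psi_i]\le\E[f\eta_i]$, and so $\E[f\varphi_i]\ge\E[f\psi_i]$. The claim
follows by induction, because $\psi_i$ is a convex combination of the
$\varphi_j$ with $j\in D_i^+$. \qed
\end{proof}

These two lemmas give our first theorem.

\begin{theorem}\label{thm:general}
For every rulebook and all ranges $C_1,\dots,C_N\ge2$,
\[
\frac{|V|}{H}\le W(\R)\le\frac{|V|}{\sqrt H}.
\]
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:baseline}. Let $\A\subseteq V$ be an
antichain. Put $f(\zz)=1$ if $(\av,1)\lesssim\zz$ for some $\av\in\A$, and
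$f(\zz)=0$ otherwise. This function is monotone, and $f(\av,1)=1$ for
$\av\in\A$. Also $f(\av,0)=0$ for $\av\in\A$. Indeed, as $r_0$ is the lowest
rule, $(\av',1)\lesssim(\av,0)$ implies $\av'<\av$, which is impossible for
$\av'\in\A$. Thus
\[
\E[f\varphi_0]=\tfrac12\,\E_{\uu}[f(\uu,1)-f(\uu,0)]\ge\mu(\A)/2 .
\]
Bessel's inequality for $f-\frac12$, together with Lemmas~\ref{lem:orth}
and~\ref{lem:corr}, gives
\[
\frac14\ge\sum_{i=0}^N\zeta_i\,\E[f\varphi_i]^2\ge\frac{H\mu(\A)^2}{4}.
\]
Hence $\mu(\A)\le1/\sqrt H$. \qed
\end{proof}

Theorem~\ref{thm:general} gives each rule a weight of order $C$, whereas
Lemma~\ref{lem:lower} suggests $C^2$. The loss occurs because $\eta_i$ is
supported on the two extreme values of $z_i$. The next lemma uses test
functions that are spread over the range, and treats separately the vectors
that they miss.

\begin{lemma}\label{lem:large}
Let all $C_i$ equal $C\ge3$, and let $T$ be the set of maximal rules of $\R$.
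Then
\[
\delta(\R)^{-2}\ge(C/15)^2\sum_{i\in T}\delta(D_i)^{-2}.
\]
\end{lemma}
\begin{proof}
Put $b_i=C/\delta(D_i)$ and $B=(\sum_{i\in T}b_i^2)^{1/2}$. Let $\A$ be an
antichain. We must show that $\mu(\A)\le15/B$.

An \emph{$i$-fiber} is a subset of $V$ obtained by fixing the coordinates
outside $\{i\}\cup D_i$. By (F2), the vectors of $\A$ in an $i$-fiber share
their $i$-th coordinate. By (F1), they therefore have density at most $1/b_i$
in the fiber. Let $o\in T$ maximize $b_i$. If $b_o\ge B/4$, this already gives
$\mu(\A)\le4/B$. So assume that $b_o<B/4$.

Let $k=\lfloor C/3\rfloor\ge C/5$. Let $g$ be $-1$ on the $k$ smallest values,
$1$ on the $k$ largest values, and $0$ on the remaining \emph{central} values.
Let $m_i$ be the density of the vectors of $\A$ whose $i$-th coordinate is
central. These vectors meet at least a fraction $b_im_i$ of the $i$-fibers.

Let $f$ be the indicator of the vectors of $V$ that are weakly rule-dominated
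by a member of $\A$. By (F2), the mean of $f(\uu)g(u_i)$ is non-negative on
every $i$-fiber. Suppose that a fiber contains a vector $\av\in\A$ with $a_i$
central. On this fiber $f=1$ where $u_i>a_i$. Since $\A$ is an antichain, $f=0$
where $u_i<a_i$. So the mean on this fiber is $k/C$, and we obtain
$\E[f\,g(u_i)]\ge(k/C)\,b_im_i$.

The functions $g(u_i)$ are orthogonal, with mean zero and second moment $2k/C$.
Bessel's inequality for $f-\frac12$ thus gives
$\sum_{i\in T}b_i^2m_i^2\le C/(2k)\le5/2$. Define
\[
Y(\uu)=B^{-2}\sum_{i\in T\setminus\{o\}}b_i^2\,\ind[u_i\text{ is central}].
\]
By Cauchy--Schwarz, $\E[\ind_{\A}Y]\le B^{-2}\sum_{i\in T}b_i^2m_i
\le\sqrt{5/2}/B$. Hence
\[
\mu(\A\cap\{Y\ge1/8\})\le8\sqrt{5/2}/B<13/B .
\]

At least a third of the values are central, so
$\E Y\ge\frac13\cdot\frac{15}{16}=\frac5{16}$. Also
$\operatorname{Var}Y\le b_o^2/(4B^2)$. Chebyshev's inequality gives
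$\mu(Y<1/8)\le64b_o^2/(9B^2)$. Now $Y$ depends only on maximal rules other than
$o$, so $\{Y<1/8\}$ is a union of $o$-fibers. Therefore
\[
\mu(\A\cap\{Y<1/8\})\le\frac{64b_o^2}{9B^2}\cdot\frac1{b_o}
\le\frac{16}{9B}<\frac2B .
\]
Adding the two parts proves the lemma. \qed
\end{proof}

We can now combine the upper and lower bounds.

\begin{theorem}\label{thm:main}
Let $\R$ have height $h$ and $M$ priority classes, let every rule take $C\ge2$
values, and put $L=\ln(M+1)$. Then
\[
\frac{2\sqrt L}{\sqrt{Z(81C^2L)}}\le\delta(\R)\le\frac1{\sqrt{Z(C^2/256)}}.
\]
In particular,
\begin{equation}\label{eq:main}
\frac{1}{9^{h}L^{(h-1)/2}}\cdot\frac{C^N}{\sqrt{Z(C^2)}}\ \le\ W(\R)\ \le\
16^h\cdot\frac{C^N}{\sqrt{Z(C^2)}}.
\end{equation}
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:lower}. If $C\le100$, then
$C-1\ge C^2/256$, and the upper bound follows from Theorem~\ref{thm:general}.

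Let $C>100$ and $\lambda=C^2/256$, so that $(C/15)^2\ge1+\lambda$. An
inclusion-maximal chain consists of a maximal rule $i$ and an inclusion-maximal
chain of $D_i$. Applying Lemma~\ref{lem:large} recursively therefore gives
\[
\delta(\R)^{-2}\ge\sum_{\gamma\text{ maximal}}(1+\lambda)^{|\gamma|}
=\sum_{\gamma\text{ maximal}}\ \sum_{\gamma'\subseteq\gamma}\lambda^{|\gamma'|}
\ge Z(\lambda).
\]
Finally, \eqref{eq:main} follows because $Z(tx)\le t^hZ(x)$ for $t\ge1$ and
$x\geq0$. \qed
\end{proof}

\section{Extremal Rulebooks}

We examine the bounds in three settings, with $C$ values per rule throughout.
In \textbf{(S1)} the rulebook is fixed and $C$ grows. In \textbf{(S2)} and
\textbf{(S3)} the height is fixed and the number of rules grows. These two
settings attain the two ends of~\eqref{eq:main}.

\subsection*{Setting (S1): A Fixed Rulebook}

Here~\eqref{eq:main} gives $W(\R)=\Theta(C^{N-h})$, in place of the Pareto
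exponent $N-1$. This bounds the work of an exact search. Number the rules so
that higher priorities come first. Suppose that the search expands the labels
of each state in lexicographic order, and discards a label that is weakly
rule-dominated by an earlier one. This is the pruning principle
of~\cite{MSW26}. The lexicographic order extends $<$, so the labels expanded at
a state form an antichain. If their costs are below $C$, there are at most
$W(\R)$ expansions per state.

The exponent is attained on small graphs. Partition the rules into $h$ layers
by repeatedly removing the maximal ones. Distinct vectors with the same sum on
every layer are incomparable. Indeed, in the first layer in which they differ,
each is smaller in some rule, and these rules are maximal among those on which
the vectors differ.

Choose a leader in every layer. For each other rule and each $0\le t<b$, take a
gadget with two routes, which add $2^t$ either to that rule or to its leader.
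Join all gadgets in series. The graph has $O(Nb)$ states and all path costs are
below $C=N2^b$. It has $2^{b(N-h)}$ distinct cost vectors, and all of them are
optimal.

\subsection*{Setting (S2): Layered Rulebooks}

Let $\mathcal L_{h,K}$ have $h$ strictly ordered priority classes of $K$ rules
each. Then $Z(C^2)=(1+KC^2)^h$. By~\eqref{eq:hoeffding}, the sum over one class
is within $C\sqrt K$ of its mean with probability greater than $5/8$. Some value
of this sum therefore has probability at least $1/(4C\sqrt K)$. Fixing that
value in every class gives an antichain, as in (S1). Hence
\begin{equation}\label{eq:layered}
\delta(\mathcal L_{h,K})\ge(4C\sqrt K)^{-h}\ge4^{-h}\big/\sqrt{Z(C^2)}.
\end{equation}

These rulebooks also show that neither exponent in Theorem~\ref{thm:general}
can be improved. For $K=1$ we have $H=|V|$ and $W=1$, so the lower bound is an
equality. For $h=1$ and $C=2$ we have $H=N+1$, and Sperner's theorem gives
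$W\sim\sqrt{2/\pi}\cdot|V|/\sqrt H$.

\subsection*{Setting (S3): Branching Rulebooks}

Let $\mathcal B_{0,K}$ be empty. Let $\mathcal B_{j,K}$ consist of $K$
\emph{blocks}, with no priorities between different blocks. Each block has two
incomparable \emph{top rules}, both placed above all rules of a copy of
$\mathcal B_{j-1,K}$. The height is $j$. The number of rules and the chain
polynomial satisfy
\[
N_j=K(2+N_{j-1}),\qquad
Z_j(\lambda)=1+K\big((1+2\lambda)Z_{j-1}(\lambda)-1\big).
\]
From now on $C$ and $j$ are fixed, $K\to\infty$, and implied constants may
depend on $C$ and $j$. For $j\geq 1$, both $M=N_j$ and $Z_j(C^2)$ are
$\Theta(K^j)$. So the chain count has the same order as in (S2).

We show that the antichains are nevertheless smaller, using random ladders in
the manner of Lubell~\cite{Lubell66}. The reason is that a small part of each
block can be covered by unusually long ladders, and almost every vector has many
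blocks in that part.

\begin{lemma}\label{lem:branch}
For every fixed $j$ and all sufficiently large $K$, the following hold.
\begin{enumerate}
\item[(a)] If $j\geq0$, some set of cost vectors of $\mathcal B_{j,K}$ with
density at least $K^{-1/2}$ can be partitioned into ladders of average size
$\Omega((K\ln K)^{j/2})$.
\item[(b)] If $j\ge1$, then
$\delta(\mathcal B_{j,K})=O\big(K^{-j/2}(\ln K)^{-(j-1)/2}\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is trivial for $j=0$. Assume (a) for $j-1$, with a set $Q$ and a
partition of average ladder size $\ell$. We prove both parts for $j$.

Let $U$ be the set of cost vectors of one block, so that $V=U^K$. Call an
element of $U$ \emph{low} if its top rules have values $(0,0)$, and \emph{high}
if they have values $(1,1)$. Call it \emph{middle} if they have values $(0,1)$
and its other coordinates form a vector of $Q$. Every low element rule-dominates
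every middle element, and every middle element rule-dominates every high one.
The low and the high elements each have density $q=C^{-2}$. The middle elements
have density $p\ge qK^{-1/2}$, and they are partitioned into $p|U|/\ell$
ladders.

\emph{A random ladder.} Draw a uniform vector of $V$. Call its low and high
blocks \emph{mobile}, and freeze the other blocks at their values. Order the
mobile blocks uniformly at random. For each of them draw, independently and
uniformly, a low element, a high element and one of the middle ladders. Make
the mobile blocks \emph{active} one after another. The active block runs
through its middle ladder, while the earlier mobile blocks hold their high
elements and the later ones hold their low elements. Blocks only move upward,
so the vectors visited form a ladder $\Gamma$.

Let $\zz\in V$ have $s$ middle blocks, $k$ high blocks and $m-k$ low blocks.
The probability that $\Gamma$ visits $\zz$ with a given one of its middle
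blocks active is
\[
\frac{(2q)^{m+1}}{|U|^{K-m-1}}\cdot\frac{k!\,(m-k)!}{(m+1)!}\cdot
\frac1{(q|U|)^m}\cdot\frac{\ell}{p|U|}.
\]
The four factors account for the initial vector, the order, the low and high
elements, and the middle ladder. These $s$ events are disjoint, since they
require different sets of mobile blocks. Hence
\[
\omega(\zz):=|V|\Pr[\zz\in\Gamma]=\frac{2qs}{p(m+1)}\cdot\frac{\ell}{\pi_m(k)}.
\]
Call $\zz$ \emph{regular} if $Kp/2\le s\le2Kp$ and $m\ge qK$. By Chernoff's
bound, the irregular vectors have density $e^{-\Omega(\sqrt K)}$. A regular
vector satisfies
\begin{equation}\label{eq:omega}
\frac q2\cdot\frac{\ell}{\pi_m(k)}\le\omega(\zz)\le4\cdot\frac{\ell}{\pi_m(k)}.
\end{equation}

\emph{Proof of (b).} An antichain $\A$ meets $\Gamma$ at most once, so
$\E[\ind_{\A}\,\omega]\le1$. By~\eqref{eq:omega}, $\omega=\Omega(\ell\sqrt K)$
on regular vectors. Thus
$\mu(\A)\le O(1/(\ell\sqrt K))+e^{-\Omega(\sqrt K)}$. Since
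$\ell=\Omega((K\ln K)^{(j-1)/2})$, this gives (b).

\emph{Proof of (a).} Let $G$ be the set of regular vectors with
$|k-m/2|\le\frac14\sqrt{m\ln m}$. Given $s$ and $m$, a uniform vector has $k$
high blocks with probability $\pi_m(k)$. By~\eqref{eq:omega}, for regular $s$
and $m$ each admissible $k$ contributes $\Omega(\ell)$ to the conditional mean
of $\ind_G\,\omega$. Therefore
\[
E:=\E[\ind_G\,\omega]=\Omega(\ell\sqrt{K\ln K}).
\]
By~\eqref{eq:local} and~\eqref{eq:omega}, $\omega\le\beta:=\ell K^{3/4}$ on $G$
when $K$ is large. Also $\beta\le|V|$, because $\ell\le|U|$ and $|U|\geq4$.

Draw $\lceil|V|/\beta\rceil\le2|V|/\beta$ independent copies of $\Gamma$. Their
union contains a given $\zz\in G$ with probability at least
$1-e^{-\omega(\zz)/\beta}\ge\omega(\zz)/(2\beta)$. So for some outcome the
union has density at least $E/(2\beta)=\Omega(K^{-1/4})$, which exceeds
$K^{-1/2}$ for large $K$. Assign each vector of the union to one ladder that
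contains it. The resulting partition has average ladder size at least
$E/4=\Omega((K\ln K)^{j/2})$. \qed
\end{proof}

\begin{theorem}\label{thm:sharp}
Fix $C\ge2$ and $h\ge1$, and let $K\to\infty$. With $Z$ and $M$ referring to
the rulebook in question,
\[
\delta(\mathcal L_{h,K})=\Theta\Big(\frac{1}{\sqrt{Z(C^2)}}\Big),\qquad
\delta(\mathcal B_{h,K})=
\Theta\Big(\frac{1}{(\ln(M+1))^{(h-1)/2}\sqrt{Z(C^2)}}\Big).
\]
\end{theorem}
\begin{proof}
The first estimate follows from~\eqref{eq:main} and~\eqref{eq:layered}. For the
second, $Z(C^2)=\Theta(K^h)$ and $\ln(M+1)=\Theta(\ln K)$. The upper bound is
then Lemma~\ref{lem:branch}(b), and the lower bound is~\eqref{eq:main}. \qed
\end{proof}

\section{Conclusions}

We bounded the number of cost vectors that can be optimal together under an
arbitrary rulebook. The factor $\sqrt N$ in Sperner's theorem becomes the square
root of a weighted number of priority chains, which the
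recurrence~\eqref{eq:rec} computes with $O(N^2)$ arithmetic operations. For
rules with a common range and a bounded number of priority classes, this gives
the worst case up to a constant factor. For bounded height it gives the worst
case up to a power of a logarithm, and the branching rulebooks show that this
power cannot be lowered.

Two questions remain. One is to find an invariant that tells where an
individual rulebook lies between the two ends of~\eqref{eq:main}. The other
concerns rulebooks that mix pass/fail rules with rules of large range.
Theorem~\ref{thm:general} applies to them, but we do not know whether its
weights $C_i-1$ can be raised to order $C_i^2$ in that case.

\end{document}
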